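\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rque}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\db}{\bar{\partial}}

\begin{document}

\title{The improved Lichnerowicz inequality and the KLS problem for plurisubharmonic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H\"ormander's estimate for the $\db$-equation is the complex counterpart of the Lichnerowicz spectral gap bound, with Hankel operators in the role of the covariance matrix. For every plurisubharmonic weight on a bounded pseudoconvex domain in $\C^n$, we prove a version of Klartag's improved Lichnerowicz inequality that requires no positive lower bound on the curvature. It shows that forms with holomorphic coefficients determine the best constant in H\"ormander's estimate up to a factor $4\sqrt n$. We then construct weights for which a factor of order $n^{1/3}$ is needed, so that the Kannan--Lov\'asz--Simonovits theorem does not extend to plurisubharmonic weights. Finally, in the same setting and for every $p>2n$, we show that the canonical solution operator is in the Schatten $p$-class if and only if its restriction to forms with holomorphic coefficients is.
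\end{abstract}

\section{Introduction and main results}

Throughout this paper, $\Omega\subset\C^n$ is a bounded pseudoconvex domain, $\phi\not\equiv-\infty$ is a plurisubharmonic function on $\Omega$, and $d\mu=e^{-\phi}dz$. No regularity of $\Omega$ or $\phi$ is assumed. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto the Bergman space $\cB$ of holomorphic functions. The \emph{H\"ormander constant} $C_H\equiv C_H(\mu)$ is the best constant in
$$\int|f-Pf|^2d\mu\le C_H\int|\db f|^2d\mu,\qquad f\in L^2(\mu).$$
Equivalently, $C_H=\|S\|^2$, where the canonical solution operator $S$ maps a $\db$-closed $(0,1)$-form $\omega$ to the solution of $\db f=\omega$ of least norm. H\"ormander's theorem \cite{Hor65} states that $C_H\le1/t$ when $\phi-t|z|^2$ is plurisubharmonic and $t>0$.

The real counterpart of $C_H$ is the Poincar\'e constant $C_P$ of a log-concave measure, and that of H\"ormander's theorem is the Lichnerowicz bound $C_P\le 1/t$; see \cite{CK12} for this dictionary. On the real side, the spectral gap is also tied to the behavior of linear functions. Our starting point is the following result of \cite{Kla23}.

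\begin{thm}[Klartag]\label{thm_kla}
A $t$-log-concave probability measure $\nu$ on $\R^n$, with $t>0$, satisfies $C_P(\nu)\le\sqrt{\|\Cov(\nu)\|_{op}/t}$.
\end{thm}

Courtade and Fathi \cite{CF24} proved that this inequality is strict unless $\nu$ has a Gaussian factor, by tracking the correlation between the first eigenfunction and linear functions. Up to constants, the curvature can in fact be dispensed with. Kannan, Lov\'asz and Simonovits \cite{KLS95} bounded $C_P$ by the trace of the covariance, and conjectured that $C_P\le c\|\Cov\|_{op}$. The KLS conjecture is now a theorem; see Bizeul, Klartag and Lehec \cite{BKL26}, who build on a criterion of Song and Zhang, and also \cite{BK26}.

We ask how much of this holds for the $\db$-equation. Holomorphic functions replace constants, so centered linear functions are replaced by the Hankel operators
$$H_jh:=\bar z_jh-P(\bar z_jh),\qquad h\in\cB.$$
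The operator $H(h_1,\dots,h_n):=\sum_jH_jh_j$ is the restriction of $S$ to forms with holomorphic coefficients. We call $A:=H^*H=(H_j^*H_k)_{j,k}$ the \emph{covariance} of $\mu$. As a substitute for its trace we use the sum of the variances
$$\sigma^2:=\sum_{j=1}^n\|H_j\|^2,\qquad\text{which satisfies}\qquad \|A\|_{op}\le\sigma^2\le n\|A\|_{op}.$$
Klartag's argument adapts to this setting (Proposition \ref{prop_kla}). Our first result is that his inequality remains true without any positive curvature, with $\sigma^2$ in place of $1/t$.

\begin{thm}[Improved Lichnerowicz inequality without curvature]\label{thm_main}
For every plurisubharmonic weight on a bounded pseudoconvex domain in $\C^n$,
$$\|A\|_{op}\le C_H\le4\sqrt{\sigma^2\,\|A\|_{op}}.$$
In particular, $C_H\le4\sigma^2$ and $C_H\le4\sqrt n\,\|A\|_{op}$.
\end{thm}

We know of no earlier comparison of this kind that is uniform over domains and weights, even for $n=1$.

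\begin{rque}
If $n=1$ and $\phi=0$, then $C_H=4/\lambda_1(\Omega)$, where $\lambda_1$ is the first Dirichlet eigenvalue, and $A=[T^*,T]$, where $T$ is multiplication by $z$ on $\cB$. Thus $1\le\lambda_1(\Omega)\|[T^*,T]\|\le4$ for every bounded planar domain, whatever its connectivity. The lower bounds on this commutator in \cite{BFL14} involve the area of $\Omega$.
\end{rque}

It is natural to expect that the factor $\sqrt n$ can be removed. Indeed, consider the tube over a convex body, with a convex weight depending only on $\operatorname{Re}z$. A Fourier transform in $\operatorname{Im}z$ identifies $C_H$ and $\|A\|_{op}$ with the suprema of $4C_P$ and $4\|\Cov\|_{op}$ over all exponential tilts of a log-concave measure. In this unbounded model, the KLS theorem therefore gives $C_H\le c\|A\|_{op}$. Our second result shows that this fails for general plurisubharmonic weights, by a power of the dimension.

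\begin{thm}[Failure of the KLS inequality]\label{thm_counter}
There is an absolute constant $c>0$ such that the following holds for every $n\ge2$.
\begin{enumerate}
\item[(i)] For $\phi=(n-1)\log|z|^2$ on the unit ball of $\C^n$,
$$C_H\ge\frac n6\,\sup_{|\theta|=1}\Big\|\sum_j\theta_jH_j\Big\|^2.$$
\item[(ii)] There is a plurisubharmonic weight on a bounded pseudoconvex domain in $\C^n$ for which
$$C_H\ge c\,n^{1/3}\|A\|_{op}.$$
\end{enumerate}
\end{thm}

The two parts address the two possible readings of the KLS inequality. If one tests a single linear symbol at a time, the largest possible loss is of order exactly $n$, by (i) and Theorem \ref{thm_main}. If one tests all forms with holomorphic coefficients, it lies between $cn^{1/3}$ and $4n^{1/2}$. We have not determined the exponent in the latter case.

In several complex variables, the relation between $S$ and $H$ has mostly been studied through compactness. Fu and Straube \cite{FS01} asked whether compactness of $H$ implies that of $S$. We refer to \cite{FS98} for convex domains, to \cite{SZ17} for Hartogs domains in $\C^2$, to \cite{CS14} for an analogue in higher degree, and to \cite{CS12} for a non-pseudoconvex counterexample. Schatten classes were studied for special weights in \cite{HL08,CO11}. Applying Klartag's argument to all eigenfunctions at once, we obtain a general comparison of the Schatten norms $\|\cdot\|_p$, with no loss in the exponent.

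\begin{thm}[Schatten norms]\label{thm_schatten}
For every plurisubharmonic weight on a bounded pseudoconvex domain in $\C^n$, and every $p\in(2n,\infty)$,
$$\|H\|_p^2\le\|S\|_p^2\le\frac{(p+2)(p+4)}{4(p-2n)}\,\|H\|_p^2.$$
In particular, one of these norms is finite if and only if the other is.
\end{thm}

\begin{rque}
The condition $p>2n$ cannot be dropped: on the unit disc with $\phi=0$, the operator $H$ is Hilbert--Schmidt, while $S$ is not, by Weyl's law. The compactness implication mentioned above is obtained as the first step of the proof.
\end{rque}

The three theorems are proved in the next section, in the order in which they were stated.

\section{Proofs}

Norms and inner products are those of $L^2(\mu)$ unless otherwise indicated. We identify a $(0,1)$-form with its vector of coefficients, write $\db_j=\partial/\partial\bar z_j$, and let $\cD$ be the space of $f\in L^2(\mu)$ with $\db f\in L^2(\mu)$ in the sense of distributions. Since $\Omega$ is bounded, H\"ormander's existence theory \cite[Section 4.4]{Hor90} shows that $\cB\ne\{0\}$, that $S$ is defined on all $\db$-closed forms in $L^2(\mu)$, and that $C_H$ is bounded in terms of the diameter of $\Omega$ alone. For $f\perp\cB$, we have
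\begin{equation}\label{adjoint}
P(\bar z_jf)=0,\qquad P(z_jf)=H_j^*f,\qquad\sum_j\|H_j^*f\|^2\le\|A\|_{op}\|f\|^2.
\end{equation}

We need the Bochner inequality without regularity assumptions.

\begin{lem}\label{lem_bochner}
Assume that $\phi-t|z|^2$ is plurisubharmonic, with $t\ge0$. Let $f\in\cD$ be orthogonal to $\cB$, and let $u=S^*f$. Then $u_j\in\cD$, $Pu_j=H_j^*f$, and
\begin{equation}\label{bochner}
\sum_j\|\db u_j\|^2+t\|u\|^2\le\|f\|^2.
\end{equation}
\end{lem}

\begin{proof}
The form $u$ is the only $\db$-closed form such that
\begin{equation}\label{dual}
\langle u,\db g\rangle=\langle f,g\rangle\qquad\text{for all }g\in\cD.
\end{equation}
Taking $g=\bar z_jh$ with $h\in\cB$ gives $Pu_j=H_j^*f$. If $\Omega$ is smooth and $\phi\in C^\infty(\overline\Omega)$, then \eqref{bochner} is the Morrey--Kohn--H\"ormander inequality \cite[Section 2.1]{Hor65} for a form with $\db u=0$ and $\db^*u=f$.

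In general, exhaust $\Omega$ by smooth pseudoconvex domains $\Omega_m$. Choose $\phi_m\in C^\infty(\overline\Omega_m)$ decreasing to $\phi$, with $\phi_m-t|z|^2$ plurisubharmonic. Using the operators of $(\Omega_m,\phi_m)$, put $f_m=f-P_mf$ and $u^m=S_m^*f_m$. In $L^2(\Omega_m,e^{-\phi_m})$, the norm of $f_m$ is at most $\|f\|$, and the norms of $u^m$ and $\db u^m_j$ are bounded.

Multiply these functions by $\mathbf 1_{\Omega_m}e^{-\phi_m/2}$, and extract weak limits in $L^2(dz)$. Since $e^{\phi_m/2}$ converges pointwise and is locally bounded, $f_m$ and $u^m$ converge as distributions to some $f'$ and $u'$. We have $\db f'=\db f$ and $\|f'\|\le\|f\|$, so $f'=f$. The form $u'$ is closed. It satisfies \eqref{bochner} by lower semicontinuity, and \eqref{dual} because $\mathbf 1_{\Omega_m}e^{-\phi_m/2}(g,\db g)$ converges strongly. Hence $u'=u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

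We first transpose Klartag's proof of Theorem \ref{thm_kla}. We then add $t|z|^2$ to the weight, and show that this costs only a constant factor as long as $t\sigma^2$ is small.

\begin{prop}\label{prop_kla}
If $\phi-t|z|^2$ is plurisubharmonic with $t>0$, then $C_H\le\sqrt{\|A\|_{op}/t}$.
\end{prop}

\begin{proof}
With $f$ and $u$ as in Lemma \ref{lem_bochner},
\begin{equation}\label{klartag}
\|u\|^2\le C_H\sum_j\|\db u_j\|^2+\sum_j\|Pu_j\|^2\le C_H\big(\|f\|^2-t\|u\|^2\big)+\|H^*f\|^2.
\end{equation}
Thus $(1+tC_H)\|u\|^2\le(C_H+\|A\|_{op})\|f\|^2$. By \eqref{dual}, we also have $\|f\|^2\le\|u\|\|\db f\|$. As $f$ is arbitrary, $C_H(1+tC_H)\le C_H+\|A\|_{op}$, which is the claim.
\end{proof}

Let $\mu_t=e^{-t|z|^2}\mu$. A subscript $t$ refers to this measure, and we write $C_t=C_H(\mu_t)$ and $a_t=\|A_t\|_{op}$. The spaces $L^2$, $\cD$ and $\cB$ do not depend on $t$. Comparing the norms shows that $a_t$ and $\sigma_t$ are continuous in $t$.

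The next lemma plays the role of stochastic localization \cite{Eld13,LV24}. No randomness is needed, because a pluriharmonic tilt changes neither $C_H$ nor the norms of the Hankel operators. The idea of extending holomorphic functions by following a dual norm along a family of weights is borrowed from \cite{BL16}.

\begin{lem}\label{lem_loc}
Let $K_t=\exp\int_0^t\sigma_s^2\,ds$. For all $t>0$,
$$C_0\le K_tC_t,\qquad a_t\le K_ta_0,\qquad\sigma_t^2\le K_t\sigma_0^2.$$
\end{lem}

\begin{proof}
For $f\in L^2$ and a continuous linear functional $\xi$ on $\cB$, put
$$Q_s(f)=\min_{h\in\cB}\|f-h\|_s^2,\qquad N_s(\xi)=\max_{h\in\cB}\big(2\operatorname{Re}\xi(h)-\|h\|_s^2\big).$$
Thus $N_s$ is the squared dual norm. The optimizers are smooth in $s$, since the operator $Pe^{-s|z|^2}$ on $\cB$ is invertible and smooth in $s$. We may therefore differentiate with the optimizer held fixed. Because $\Omega$ is bounded, all the series below can be differentiated term by term.

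Let $f\in\cD$ and $g=f-P_sf$. The component of $z_jg$ orthogonal to $\cB$ has squared norm $Q_s(z_jf)$. Hence, by \eqref{adjoint},
$$\partial_sQ_s(f)=-\sum_j\|z_jg\|_s^2\ge-\sum_jQ_s(z_jf)-a_sQ_s(f).$$
Consider $W(s)=\sum_{\alpha\in\mathbb N^n}\frac{s^{|\alpha|}}{\alpha!}Q_s(z^\alpha f)$. Differentiating the coefficients cancels the first term on the right, so $W'\ge-a_sW\ge-\sigma_s^2W$. Since $\sum_\alpha t^{|\alpha|}|z^\alpha|^2/\alpha!=e^{t|z|^2}$, we obtain
$$Q_0(f)\le K_tW(t)\le K_tC_t\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\|z^\alpha\db f\|_t^2=K_tC_t\|\db f\|_0^2.$$
This is the first inequality.

Next, let $k\in\cB$ represent $\xi$ for $\langle\cdot,\cdot\rangle_s$. The functional $z_j\xi:h\mapsto\xi(z_jh)$ is represented by $P_s(\bar z_jk)$. Hence
$$\partial_sN_s(\xi)=\sum_j\|\bar z_jk\|_s^2=\sum_j\big(N_s(z_j\xi)+\|H_{j,s}k\|_s^2\big)\le\sum_jN_s(z_j\xi)+\sigma_s^2N_s(\xi).$$
As before, $Z(s)=\sum_\alpha\frac{(t-s)^{|\alpha|}}{\alpha!}N_s(z^\alpha\xi)$ satisfies $Z'\le\sigma_s^2Z$ on $[0,t]$. Therefore
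\begin{equation}\label{extension}
N_t(\xi)\le K_t\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}N_0(z^\alpha\xi).
\end{equation}

Give families $(g_\alpha)$ in $L^2$ the squared norm $\sum_\alpha\alpha!\,t^{-|\alpha|}\|g_\alpha\|_0^2$. By the pointwise Cauchy--Schwarz inequality, the map $\Sigma:(g_\alpha)\mapsto\sum_\alpha z^\alpha g_\alpha$ is a contraction into $L^2(\mu_t)$. It sends holomorphic families into $\cB$, and \eqref{extension} says that the adjoint of this restricted map is bounded below by $K_t^{-1/2}$. Consequently, every $h\in\cB$ can be written as
$$h=\sum_\alpha z^\alpha h_\alpha,\qquad h_\alpha\in\cB,\qquad\sum_\alpha\alpha!\,t^{-|\alpha|}\|h_\alpha\|_0^2\le K_t\|h\|_t^2.$$
Decompose $h_1,\dots,h_n\in\cB$ in this way. The function $\sum_\alpha z^\alpha\sum_jH_{j,0}h_{j,\alpha}$ differs from $\sum_j\bar z_jh_j$ by an element of $\cB$. Since $\Sigma$ is a contraction,
$$Q_t\Big(\sum_j\bar z_jh_j\Big)\le\sum_\alpha\alpha!\,t^{-|\alpha|}\Big\|\sum_jH_{j,0}h_{j,\alpha}\Big\|_0^2\le K_ta_0\sum_j\|h_j\|_t^2.$$
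Thus $a_t\le K_ta_0$. The same argument with a single index gives $\|H_{j,t}\|^2\le K_t\|H_{j,0}\|^2$, and summing over $j$ gives the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The lower bound holds because $H$ is a restriction of $S$. By Lemma \ref{lem_loc}, $K_t'=\sigma_t^2K_t\le\sigma^2K_t^2$, so that $1/K_t\ge1-t\sigma^2$. Note that $\sigma>0$, since $\cB\neq\{0\}$. For $t=1/(4\sigma^2)$ we get $K_t\le4/3$. Applying Proposition \ref{prop_kla} to $\mu_t$ then gives
$$C_H\le K_t\sqrt{a_t/t}\le2\,(4/3)^{3/2}\,\sigma\sqrt{\|A\|_{op}}\le4\sigma\sqrt{\|A\|_{op}}.$$
\end{proof}

\subsection{Proof of Theorem \ref{thm_counter}}

The first example is a measure that is not concentrated in a thin shell.

\begin{proof}[Proof of (i)]
Normalize $\mu$ to be a probability measure. Then $|z|^2$ is uniform on $[0,1]$. For $f=|z|^2$ we have $Pf=1/2$, $\|f-Pf\|^2=1/12$ and $\|\db f\|^2=1/2$. Hence $C_H\ge1/6$.

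By unitary invariance, it remains to show that $\|H_1\|^2\le1/n$. The monomials form an orthogonal basis of $\cB$, and for $|\alpha|=k$,
$$\|z^\alpha\|^2=\frac{(n-1)!\,\alpha!}{(n+k-1)!\,(k+1)}.$$
It follows that $H_1^*H_1$ is diagonal in this basis, with eigenvalue
$$\frac{(\alpha_1+1)(k+1)}{(n+k)(k+2)}-\frac{\alpha_1k}{(n+k-1)(k+1)}$$
on $z^\alpha$. This expression is affine in $\alpha_1\in[0,k]$. At $\alpha_1=0$ it is at most $1/n$, and at $\alpha_1=k$ it is at most $\frac1{n+k}\big(\frac{(k+1)^2}{k+2}-\frac{k^2}{k+1}\big)\le\frac1n$.
\end{proof}

For (ii), we start from a one-dimensional density with a sharp peak and a small, slowly decaying tail. Its Poincar\'e constant is much larger than its variance, but it is log-\emph{convex}. We realize it by a subharmonic weight on an annulus, using logarithmic poles of strength slightly less than one. Modulo integers, these act as negative curvature. The special role of integer fluxes is the Aharonov--Bohm effect, which was used in the $\db$-Neumann problem by Christ and Fu \cite{ChF05}. The poles create new holomorphic functions, but these will be well localized. Finally, we couple the annulus to the radius of a high-dimensional Gaussian. Polynomials have nonnegative degree, so they can only tilt the density in the direction that makes its tail steeper.

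For convenience we work in $\C^{n+1}$. Since $C_H\ge\|A\|_{op}$, we may assume that $n$ exceeds a large absolute constant. In this subsection, $\lesssim$ and $O(\cdot)$ hide absolute constants, and a subscript $n$ allows them to depend on $n$. The parameter $M$ will be taken large enough depending only on $n$.

Set
$$J=\lfloor n^{1/3}\rfloor,\qquad\ell_i=\sqrt{i/n},\qquad y_i=\ell_1+\dots+\ell_i,\qquad I_i=(y_{i-1},y_i),$$
with $y_0=0$ and $Y:=y_J\le1$. The piecewise affine function with $V(y_i)=i$ is
$$V(y)=\sqrt n\,y-\sum_{i=1}^{J-1}g_i(y-y_i)_+,\qquad0<g_i:=\frac1{\ell_i}-\frac1{\ell_{i+1}}\le\frac1{n\ell_i^3}.$$
We use coordinates $w=e^{-My/2+\mathrm i\vartheta}$ on the annulus $\mathbb A=\{0<y<Y\}$, which lies in the unit disc. Put $w_i=e^{-My_i/2}$ and
$$V_M(w)=\sqrt n\,y-\sum_{i=1}^{J-1}\frac{g_i}M\log|1-w_i/w|^2.$$
Since $|w_i/w|^2=e^{M(y-y_i)}$, we have $e^{-V_M}\le2e^{-V}$ for large $M$. Moreover, $V_M\to V$ uniformly on sets where $y$ stays away from $y_1,\dots,y_{J-1}$.

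\begin{lem}\label{lem_annulus}
Let $\rho$ be a positive $C^1$ function on $[0,Y]$ with $|(\log\rho)'|\le6n$ and $\rho(y')\le2\rho(y)$ whenever $y\le y'$. Let $d\nu=\rho(y)e^{-V_M}dy\,d\vartheta$. Let $\cM\subset L^2(\nu)$ consist of the functions that are holomorphic on $\mathbb A$, except for at most simple poles at $w_1,\dots,w_{J-1}$. If $M$ is large enough depending on $n$, then for every $1$-Lipschitz function $m$ on $[0,Y]$ and every $u\in\cM$,
$$\dist_{L^2(\nu)}\big(m(y)u,\cM\big)\lesssim n^{-1/2}\|u\|_{L^2(\nu)}.$$
\end{lem}

\begin{proof}
All norms are in $L^2(\nu)$. We normalize $\rho(0)=1$, so that $e^{-6n}\le\rho\le2$. Let $\kappa_0=1$, and $\kappa_i=w_i/(w_i-w)$ for $1\le i<J$. These functions approximate $\mathbf 1_{y>y_i}$:
\begin{equation}\label{step}
|y-y_i|\,|\kappa_i-\mathbf 1_{y>y_i}|\le\frac{|y-y_i|}{e^{M|y-y_i|/2}-1}\le\frac2M.
\end{equation}
Removing the poles and taking a Laurent expansion, we write
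$$u=\sum_{i=0}^{J-1}b_i\kappa_i+q_++q_-,$$
where $q_+$ contains only positive powers of $w$, and $q_-$ only negative ones.

\emph{Step 1: the coefficients.} For $1\le i<J$, put $\zeta=w/w_i-1$ and consider the disc $|\zeta|<1/2$. For large $M$, these discs are disjoint and contained in $\mathbb A$. On the $i$-th one, $y=y_i+O(1/M)$, and $\nu$ is comparable, with absolute constants, to $M^{-1}\rho(y_i)e^{-i}|\zeta|^{2g_i/M}d\zeta$. The mean of $|u|^2$ on the circle $|\zeta|=r$ is at least $|b_i|^2/r^2$, and
\begin{equation}\label{polemass}
\frac1M\int_{|\zeta|<1/2}|\zeta|^{2g_i/M-2}d\zeta=\frac\pi{g_i}\,4^{-g_i/M}.
\end{equation}
Also, the mean of $u$ in $\vartheta$ equals $b_0$ for $y\in I_1$, and $e^{-V_M}\gtrsim1$ for $y<\ell_1/2$. Using $1/g_i\ge n\ell_i^3$ and the almost monotonicity of $\rho$, we deduce that
\begin{equation}\label{coeffs}
|b_0|^2\int_{I_1}\rho\,dy+n\sum_{i=1}^{J-1}x_i^2\lesssim\|u\|^2,\qquad x_i:=|b_i|\big(\rho(y_i)e^{-i}\ell_i^3\big)^{1/2}.
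\end{equation}

\emph{Step 2: the Laurent terms.} Outside the $i$-th disc we have $|\kappa_i|\le2$. Together with \eqref{polemass}, this gives $\|\kappa_i\|\lesssim_n1$. By \eqref{coeffs}, it follows that $\|q_++q_-\|\lesssim_n\|u\|$.

The density of $\nu$ with respect to $dy\,d\vartheta$ is bounded above. It is $\gtrsim_n1$ on the region where $y$ is within $\ell_1/2$ of $\{0,Y\}$. For large $M$ and every integer $l\ne0$, this region carries at least half of the integral of $|w^l|^2=e^{-lMy}$. The second moment of $e^{-lMy}dy$ about the endpoint where it peaks is at most $2/M^2$ times its mass. Parseval's identity in $\vartheta$ therefore yields
\begin{equation}\label{laurent}
\|yq_+\|+\|(Y-y)q_-\|\lesssim_nM^{-1}\|u\|.
\end{equation}
It also shows that $q_\pm\in\cM$.

\emph{Step 3: the approximation.} Let
$$\tilde u=\sum_im(y_i)b_i\kappa_i+m(0)q_++m(Y)q_-\in\cM.$$
By \eqref{step}, \eqref{coeffs} and \eqref{laurent},
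$$\|mu-\tilde u\|\le\Big\|\sum_{i=0}^{J-1}|b_i|(y-y_i)_+\Big\|+O_n(M^{-1})\|u\|.$$
Let $1\le i<j\le J$ and $y\in I_j$. Then $y-y_i\le(j-i)\ell_j$ and $\rho e^{-V_M}\lesssim\rho(y_i)e^{-j}$, while $\ell_j\le\sqrt{j-i+1}\,\ell_i$. So the norm of the $i$-th term on $\{y\in I_j\}$ is $\lesssim x_i(j-i+1)^2e^{-(j-i)/2}$. Young's convolution inequality and \eqref{coeffs} give
$$\Big\|\sum_{i\ge1}|b_i|(y-y_i)_+\Big\|^2\lesssim\sum_ix_i^2\lesssim\frac{\|u\|^2}n.$$
For the term $i=0$, we combine \eqref{coeffs} with
$$\|y\|^2\lesssim\ell_1^2\int_{I_1}\rho\,dy+\rho(y_1)\sum_{j\ge2}j^2\ell_j^3e^{-j}\lesssim\ell_1^2\int_{I_1}\rho\,dy=\frac1n\int_{I_1}\rho\,dy.$$
Taking $M$ large completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $B=\{z\in\C^n:|z|^2<2n\}$ and $\Omega=B\times\mathbb A$. Define
$$\phi(z,w)=e^y|z|^2-ny+V_M(w)+\log|w|^2+\sum_{i=1}^{J-1}\log|w-w_i|^2.$$
The function $y$ is harmonic, so $e^y|z|^2$ is plurisubharmonic. The total coefficient of $\log|w-w_i|^2$ is $1-g_i/M>0$, and the remaining terms are harmonic in $w$. Hence $\phi$ is plurisubharmonic.

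Division by $\prod_i(w-w_i)$ identifies $L^2(\mu)$, up to a constant factor in the norm, with the $L^2$ space on $\Omega$ of the measure
$$e^{-V_M}\,d\gamma_y(z)\,dy\,d\vartheta,\qquad d\gamma_y=\pi^{-n}e^{ny-e^y|z|^2}dz.$$
We work in this space. The elements of $\cB$ are now allowed simple poles along $\{w=w_i\}$, and $\db$ acts on Lipschitz functions as usual. Under the Gaussian measure $\gamma_y$, the variable $\Gamma=e^y|z|^2$ has the Gamma distribution with mean and variance $n$.

For $k\ge0$, put
$$\rho_k(y)=\int_B|z|^{2k}d\gamma_y,\qquad m_k=\rho_{k+1}/\rho_k.$$
We record three properties of these functions.
\begin{itemize}
\item We have $n\lesssim m_0\le m_k\le2n$, by Chebyshev's inequality for $\Gamma$ and the log-convexity of moments.
\item We have $m_k'=-e^y\Var(|z|^2)$, the variance being taken under the normalized measure $\mathbf 1_B|z|^{2k}\gamma_y$. The law of $|z|$ under this measure is $2$-log-concave, so $\Var(|z|)\le1/2$. Hence $0\le-m_k'\lesssim n$.
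\item Each $\rho_k$ satisfies the assumptions of Lemma \ref{lem_annulus}. Indeed, $(\log\rho_k)'=n-e^ym_k$, the ratio $\rho_k/\rho_0=m_0\cdots m_{k-1}$ is nonincreasing, and $1/2\le\rho_0\le1$ by Markov's inequality.
\end{itemize}

\emph{The covariance is bounded.} The Hankel operator with symbol $\bar w$ has norm at most $1$, since $|w|<1$. It therefore suffices to show that
$$\dist\Big(\sum_{j=1}^n\bar z_jh_j,\cB\Big)\lesssim\|h\|\qquad\text{for }h=(h_1,\dots,h_n)\in\cB^n.$$
By invariance under $z\mapsto e^{\mathrm is}z$, we may assume that the $h_j$ are homogeneous polynomials in $z$ of a common degree $k+1$, with coefficients depending on $w$.

Let $G(\cdot,w)$ be the Bergman projection of $\sum_j\bar z_jh_j(\cdot,w)$ in $L^2(B,\gamma_y)$. H\"ormander's estimate on each fiber, where the curvature is $e^y\ge1$, gives
$$\Big\|\sum_j\bar z_jh_j-G\Big\|\le\|h\|.$$
If $k=-1$, then $G=0$ and we are done. Otherwise, let $u=(n+k)^{-1}\sum_j\partial h_j/\partial z_j$. The polynomial $\sum_j\bar z_jh_j-|z|^2u$ is harmonic in $z$, of bidegree $(k+1,1)$, so it is orthogonal to holomorphic functions on every sphere. It follows that $G=m_k(y)u$. As $\|G\|\le\sqrt{2n}\,\|h\|$, we get $\|u\|\lesssim n^{-1/2}\|h\|$.

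Now expand $u=\sum_{|\alpha|=k}z^\alpha u_\alpha(w)$. The terms are orthogonal on each fiber. Applying Lemma \ref{lem_annulus} to each $u_\alpha$, with $\rho=\rho_k$, we obtain
$$\dist(G,\cB)\lesssim\|m_k'\|_\infty\,n^{-1/2}\|u\|\lesssim\|h\|.$$
Thus $\|A\|_{op}\lesssim1$.

\emph{The H\"ormander constant is large.} We use the test function
$$f(z,w)=(r-|z|)_+,\qquad r=\sqrt n\,e^{-y_{J-1}/2}.$$
Chernoff's bound gives $\mathbb P(\Gamma<ne^{-s})\le e^{-n(e^{-s}-1+s)}\le e^{-ns^2/3}$ for $0\le s\le1$. If $y\in I_i$ with $i<J$, then $y_{J-1}-y\ge(J-1-i)/\sqrt n$. Therefore
$$\|\db f\|^2\lesssim\int_0^Y\gamma_y(|z|<r)\,e^{-V}dy\lesssim\sum_{i=1}^J\ell_i\,e^{-i-(J-1-i)_+^2/3}\lesssim\ell_Je^{-J}.$$

Let $F(y)$ be the mean of $f$ under $\gamma_y$ conditioned on $B$. Since $\mathbb E|\sqrt\Gamma-\sqrt n|\le1$ and $\rho_0\ge1/2$, we have
$$F(y)=r-\sqrt n\,e^{-y/2}+O(1),\qquad y\in I_J.$$
For $h\in\cB$, the corresponding mean is $h(0,w)$. This function is holomorphic on $\{y\in I_J\}$, so its mean in $\vartheta$ is a constant $b$ there. On the right half $I'$ of $I_J$, we have $e^{-V_M}\gtrsim e^{-J}$. Jensen's inequality now gives
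$$\|f-h\|^2\gtrsim e^{-J}\int_{I'}|F-b|^2dy\gtrsim J\ell_Je^{-J}.$$
In the last step we used that the main term of $F$ has slope $\gtrsim\sqrt n$, and that $\sqrt n\,\ell_J=\sqrt J$ is large. We conclude that $C_H\gtrsim J\gtrsim n^{1/3}\|A\|_{op}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_schatten}}

We first run the argument of Proposition \ref{prop_kla} modulo compact operators, to see that the spectrum is discrete. We then combine the Bochner inequality with commutator identities of the kind introduced by Harrell and Stubbe \cite{HS97}. For the Dirichlet Laplacian, such identities bound the growth of Riesz means from below \cite{HH08}. Here they bound it from above, up to an error controlled by $H$.

\begin{proof}
Only the upper bound needs proof, and we may assume that $\|H\|_p<\infty$.

\emph{Step 1: $S$ is compact.} View $S$ and $H$ as maps into the quotient $L^2/\cB$. Their compactness is then unaffected by passing to an equivalent weight. So in this step we may assume that $\phi-|z|^2$ is plurisubharmonic.

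Let $C_e$ be the square of the essential norm of $S$. Choose weakly null closed forms $\omega_m$ of norm one such that $f_m=S\omega_m$ satisfies $\|f_m\|^2\to C_e$. Put $u^m=S^*f_m$, so that $\|u^m\|\ge\|f_m\|^2$. The forms $\db u^m_j$ are bounded by \eqref{bochner} and tend to zero as distributions, so they are weakly null. Hence \eqref{klartag} holds along this sequence with $C_e$ in place of $C_H$, up to $o(1)$. Since $H$ is compact, $H^*f_m\to0$. In the limit we get $(1+C_e)C_e^2\le C_e^2$, so $C_e=0$.

\emph{Step 2: identities for eigenfunctions.} We return to the original weight. Let $(f_m)$ now denote orthonormal eigenfunctions of $SS^*$ that span the closure of the range of $S$, with eigenvalues $1/\lambda_m$. Then $\lambda_m\to\infty$ and $S^*f_m=\db f_m/\lambda_m$. For $g\in\cD$,
\begin{equation}\label{eigen}
\langle\db f_m,\db g\rangle=\lambda_m\langle f_m,g\rangle,\qquad\|\db g\|^2=\sum_l\lambda_l|\langle g,f_l\rangle|^2.
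\end{equation}
Put
$$\beta_m=\sum_j\|H_j^*f_m\|^2,\qquad\tau_{lm}=\sum_j|\langle z_jf_m,f_l\rangle|^2.$$

For a real coordinate $x$, taking $g=x^2f_m$ in \eqref{eigen} gives $\|\db(xf_m)\|^2-\lambda_m\|xf_m\|^2=1/4$. By the parallelogram law, the corresponding quantities for $z_jf_m$ and $\bar z_jf_m$ add up to $1$. Summing over $j$ and using \eqref{adjoint},
\begin{equation}\label{sum1}
n=\sum_l(\lambda_l-\lambda_m)(\tau_{lm}+\tau_{ml})-\lambda_m\beta_m.
\end{equation}
Testing the equation for $f_m$ with $\bar z_jf_l$, and the equation for $f_l$ with $z_jf_m$, gives
$$\langle\db_jf_m,f_l\rangle=(\lambda_m-\lambda_l)\langle z_jf_m,f_l\rangle.$$
By Lemma \ref{lem_bochner}, $P\db_jf_m=\lambda_mH_j^*f_m$. The identity $\|\db f_m\|^2=\lambda_m$ and the inequality \eqref{bochner} with $t=0$ thus read
\begin{equation}\label{sum2}
\sum_l(\lambda_l-\lambda_m)^2\tau_{lm}=\lambda_m-\lambda_m^2\beta_m,\qquad\sum_l\lambda_l(\lambda_l-\lambda_m)^2\tau_{lm}\le\lambda_m^2.
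\end{equation}

\emph{Step 3: Riesz means.} For $E>0$, let $F_m=(E-\lambda_m)_+^2$ and $R(E)=\sum_mF_m$, which is a finite sum. Multiplying \eqref{sum1} by $F_m$ and summing gives
$$nR(E)=\sum_{l,m}(F_m-F_l)(\lambda_l-\lambda_m)\tau_{lm}-\sum_mF_m\lambda_m\beta_m.$$
The terms of the double sum are nonnegative, and we keep only those with $\lambda_m<E$. Since $-\frac d{dx}(E-x)_+^2\ge2(E-x)$, we have
$$(F_m-F_l)(\lambda_l-\lambda_m)\ge(2E-\lambda_m-\lambda_l)(\lambda_l-\lambda_m)^2.$$
Inserting \eqref{sum2}, we find
$$nR(E)\ge\sum_{\lambda_m<E}\big(2\lambda_m(E-\lambda_m)-E^2\lambda_m\beta_m\big)=ER'(E)-2R(E)-E^2\sum_{\lambda_m<E}\lambda_m\beta_m.$$
In other words, $(E^{-n-2}R)'\le E^{-n-1}\sum_{\lambda_m<E}\lambda_m\beta_m$. Since $R$ vanishes near $0$,
\begin{equation}\label{riesz}
R(E)\le\frac{E^{n+2}}n\sum_m\lambda_m\beta_m\big(\lambda_m^{-n}-E^{-n}\big)_+.
\end{equation}

\emph{Step 4: summation.} Let $s=p/2>n$ and $\Theta(L)=\sum_{\lambda_m<L}\lambda_m^{-s}$. Since $\beta_m=\langle HH^*f_m,f_m\rangle$, Jensen's inequality gives $\sum_m\beta_m^s\le\|H\|_p^p$. By \eqref{riesz} and H\"older's inequality,
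\begin{equation}\label{holder}
\int_0^L\frac{R(E)}{E^{s+3}}\,dE\le\frac1{s(s-n)}\sum_{\lambda_m<L}\lambda_m^{1-s}\beta_m\le\frac{\|H\|_p^2}{s(s-n)}\,\Theta(L)^{1-1/s}.
\end{equation}

We first deduce that $\Theta$ is bounded. Fix $L_0>0$ and set $L_{k+1}=(1+2^{-k})L_k$. For $L=L_{k+1}$, the left side of \eqref{holder} is at least $\Theta(L_k)\int_1^{1+2^{-k}}(x-1)^2x^{-s-3}dx$. Hence
$$\Theta(L_k)\le C\,8^k\,\Theta(L_{k+1})^{1-1/s},$$
with $C$ independent of $k$ and $L_0$. The sequence $(L_k)$ is bounded, and so is $\Theta(L_k)$. Iterating, we get $\Theta(L_0)\le\prod_{k\ge0}(C8^k)^{(1-1/s)^k}$, which is finite and independent of $L_0$.

We may now let $L\to\infty$ in \eqref{holder}. The left side tends to $\frac{2}{s(s+1)(s+2)}\Theta(\infty)$, and therefore
$$\|S\|_p^2=\Theta(\infty)^{1/s}\le\frac{(s+1)(s+2)}{2(s-n)}\|H\|_p^2=\frac{(p+2)(p+4)}{4(p-2n)}\|H\|_p^2.$$
\end{proof}

\end{document}
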